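\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\V}{\mathcal V}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dirac}{\boldsymbol\delta}

\title{Weighted Laplacian Flow with Bounded Data: Almost Lipschitz Stability
and a Particle Method with the Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted Laplacian flow (WLF), introduced by Gan, Wang and Shi, carries an
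initial density to a target at an exponential rate. We show that this transport
can be computed from finitely many particles with the optimal convergence
exponent. We work on a bounded smooth domain in $\mathbb R^d$, $d\ge2$, with a
smooth positive target. The initial log-density ratio is only assumed to be
measurable, with oscillation at most $\beta$, where $\beta\ge1$. The velocity is
then merely log-Lipschitz, and the classical argument of Yudovich turns a
perturbation of size $\delta$ into an error $\delta^{\exp(-C\beta)}$. We prove
that this loss of exponent does not occur: the error is at most
$\delta\exp(C\beta\sqrt{\log(1/\delta)})$. We then construct a method with $N$
particles, explicit time steps and inexact Poisson solves. With matching step
size and solver tolerance, it approximates the whole transport map, uniformly in
space and time, with error $N^{-1/d+o(1)}$ and high probability. No method using
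the same data has a better worst-case exponent. The stability estimate also
holds for bounded solutions of the Coulomb gradient flow. The proof rests on a
balance law for the strain across scales, which comes from the gradient
structure of the velocity. The constants depend on the domain and the target.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many sampling algorithms are designed in two stages. One first chooses an
evolution of probability densities that converges to the target $p$, and then
replaces the density by finitely many particles. A fast rate at the first stage
is useful only if the evolution is stable enough to survive the second.

For Langevin dynamics, the Wasserstein gradient flow of the relative entropy
\cite{jko}, the particles are independent and the difficulty lies in the rate.
Deterministic methods such as Stein variational gradient descent \cite{svgd}
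let the particles interact. Chewi et al.\ \cite{lawgd} observed that interaction
through the inverse of the weighted Laplacian gives a rate that does not depend
on the Poincar\'e constant of the target. Their evolution is the gradient flow
of a Coulomb energy.

Gan, Wang and Shi \cite{wlf} proposed a related flow whose relaxation is
explicit. Let $\rho$ be an unnormalized target on a domain $\Omega$, let $q_t$
be the particle density, and put $\omega=\log(\rho/q_t)$. Weighted Laplacian flow
(WLF) is the system
\begin{equation}
\label{eq:wlf}
\begin{gathered}
\mathcal L_\rho\phi:=\frac1\rho\nabla\cdot(\rho\nabla\phi)=-(\omega-\bar\omega),
\qquad \partial_n\phi=0\ \text{ on }\partial\Omega,\\
\frac{dX}{dt}=\nabla\phi(t,X),\qquad
\frac{d}{dt}\omega(t,X)=-\bigl(\omega(t,X)-\bar\omega(t)\bigr),
\end{gathered}
\end{equation}
where $\bar\omega$ is the $p$-mean of $\omega$. They proved global
well-posedness for Lipschitz $\omega_0$ and the identity
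$\osc\omega(t)=e^{-t}\osc\omega_0$. A version with diffusion is studied in
\cite{cai}. Quantitative convergence of particle and numerical approximations
is posed as an open problem in \cite{wlf}.

The obstacle is stability. System \eqref{eq:wlf} transports a bounded scalar by
a velocity that is one derivative smoother, as the two-dimensional Euler
equation does. The oscillation $\beta$ of $\omega_0$ plays the role of the time
horizon. A bound on $\beta$ gives only a log-Lipschitz velocity, and Yudovich's
argument \cite{yudovich} then controls the effect of a perturbation of size
$\delta$ by
\begin{equation}
\label{eq:yud}
\delta^{\exp(-C\beta)}.
\end{equation}
An estimate of this form asks for about $\varepsilon^{-d\exp(C\beta)}$ particles
to reach accuracy $\varepsilon$. For the Euler equation the underlying growth is
real: the H\"older exponent of the flow can decay exponentially \cite{bc}, and
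gradients can grow doubly exponentially \cite{ks}.

We show that WLF behaves much better. The bound \eqref{eq:yud} can be replaced by
\begin{equation}
\label{eq:new}
\delta\exp\bigl(C\beta\sqrt{\log(1/\delta)}\bigr)=\delta^{1-o(1)}.
\end{equation}
This holds for the coupled system, in which the perturbed particles generate
their own velocity. There are two ingredients. First, because the velocity is a
gradient, the time integral of the squared strain along a trajectory changes by
only a bounded amount from one dyadic scale to the next. Second, this integral
can serve as a weight in a maximum principle over scales, which controls the
nonlocal feedback of the error.

Several parts of the argument have a history. Transport by a Poisson equation
goes back to Moser \cite{moser}. Our Lagrangian form of WLF is a horizontal lift
of a curve of densities, as in optimal information transport \cite{klmp,bjm}.
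The expansion of the velocity around a trajectory is standard for the Euler
equation \cite{ks,ej}. The integral that we differentiate is a truncation of the
critical Riesz potential studied in \cite{gp}, and our $L^2$ estimate for
displaced sources is a local form of Loeper's \cite{loeper}. Particle limits
with Newtonian interaction are well understood for regular solutions
\cite{cb,serfaty}. For bounded solutions, see \cite{mp,rosenzweig} for the Euler
equation and \cite{bll,sv,cccf,jqwz} for aggregation and Coulomb flows. The
stability estimates that we know in this class rest on Osgood's lemma, which is
the source of the loss in \eqref{eq:yud}.

All our results concern a bounded smooth domain in dimension $d\ge2$ and a
smooth positive target, and their constants depend on both. They are the
following.
\begin{itemize}
\item We prove the stability bound \eqref{eq:new} for a general class of
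approximate solutions (Theorem~\ref{thm:stab}). In particular, WLF is globally
well posed for bounded measurable $\omega_0$ (Theorem~\ref{thm:wp}).

\item We construct a particle method without a bandwidth parameter. With
suitable time step and solver tolerance,
\[
N=\varepsilon^{-d}\exp\bigl(C\beta\sqrt{\log(1/\varepsilon)}+C\beta^2\bigr)
\]
particles give uniform accuracy $\varepsilon$ with high probability
(Theorem~\ref{thm:conv}). The exponent $d$ is optimal over bounded data
(Theorem~\ref{thm:lower}).

\item For bounded solutions of the Coulomb gradient flow, we obtain stability in
the $\infty$-Wasserstein distance with no loss of exponent on finite time
intervals (Corollary~\ref{cor:coulomb}).

\item For Lipschitz $\omega_0$, we bound the Lipschitz constants of the flow and
its inverse by $\exp(C\beta^2+C\beta\sqrt{\log(e+\Lip\omega_0)})$
(Theorem~\ref{thm:lip}). The logarithmic Gronwall argument gives a double
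exponential in $\beta$.
\end{itemize}

Section~\ref{sec:form} formulates the flow and the particle method.
Section~\ref{sec:wp} states the well-posedness and stability results, from which
Section~\ref{sec:conv} deduces convergence. Section~\ref{sec:strain} proves the
balance law for the strain. The stability proof occupies
Section~\ref{sec:proof}, and Section~\ref{sec:concl} lists what remains open.

\section{Formulation of the Flow and the Particle Method}
\label{sec:form}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected smooth domain.
After a dilation we assume $\operatorname{diam}\Omega\le1$. Let
$\rho\in C^\infty(\bar\Omega)$ be positive and put $p=\rho/\int\rho$. We identify
densities with measures. Constants $C,c>0$ depend only on $\Omega$, $\rho$ and
the parameters named in the statement being proved. For bounded $g$ with
$\int gp=0$, write
\[
\V g=\nabla\varphi,\qquad\text{where}\quad
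\mathcal L_\rho\varphi=g,\quad\partial_n\varphi=0,\quad\int_\Omega\varphi=0 .
\]
Let $q_0$ be a probability density such that $\omega_0=\log(\rho/q_0)$ is a
bounded Borel function, and fix $\beta\ge\max(1,\osc\omega_0)$.

\subsection{The flow in rescaled time}

Set
\[
\tau=\beta(1-e^{-t}),\qquad \theta=-\frac{\omega_0}{\beta},\qquad
\mu_\tau=\frac{p\,e^{\tau\theta}}{\int p\,e^{\tau\theta}},\qquad
\bar\theta_\tau=\int\theta\,d\mu_\tau .
\]
The interval $0\le\tau\le\beta$ corresponds to $0\le t\le\infty$. We have
$\mu_0=p$ and $\mu_\beta=q_0$. Since $\osc\theta\le1$,
\begin{equation}
\label{eq:mu}
\dot\mu_\tau=(\theta-\bar\theta_\tau)\mu_\tau,\qquad
|\dot\mu_\tau|\le\mu_\tau,\qquad|\ddot\mu_\tau|\le\mu_\tau .
\end{equation}
For a classical solution of \eqref{eq:wlf}, the value of $\omega$ on the
trajectory from $a$ is $e^{-t}\omega_0(a)$ plus a function of $t$. Together with
Liouville's formula for the Jacobian, this gives
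\begin{equation}
\label{eq:system}
\begin{gathered}
X_\tau(a)=a+\int_0^\tau v_\sigma(X_\sigma(a))\,d\sigma,\qquad
(X_\tau)_\#\mu_\tau=p,\\
v_\tau=\V f_\tau,\qquad f_\tau=\theta\circ X_\tau^{-1}-\bar\theta_\tau .
\end{gathered}
\end{equation}
For bounded $\omega_0$, a \emph{solution of WLF} is a jointly continuous family
$(X_\tau)_{0\le\tau\le\beta}$ of homeomorphisms of $\bar\Omega$ that satisfies
\eqref{eq:system}. The density $q_t=(X_\tau)_\#q_0$ then obeys the relaxation law
$\log(\rho/q_t)\circ X_\tau=e^{-t}\omega_0+\text{const}$, and
$(X_\beta)_\#q_0=p$.

The stability theory uses only the following property of the velocity.

\begin{definition}
\label{def:adm}
A field $v_\tau=\V f_\tau$, $0\le\tau\le T$, is \emph{admissible} if $f$ is
Borel, $|f|\le1$, $\int f_\tau p=0$, and
\begin{equation}
\label{eq:adm}
\left|\Bigl[\int_\Omega\zeta fp\Bigr]_{\tau_0}^{\tau_1}
-\int_{\tau_0}^{\tau_1}\!\!\int_\Omega(\partial_\tau\zeta+v\cdot\nabla\zeta)fp
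\right|\le\int_{\tau_0}^{\tau_1}\!\!\int_\Omega|\zeta|\,p
\end{equation}
for all $\tau_0\le\tau_1$ and $\zeta\in C^1([0,T]\times\bar\Omega)$.
\end{definition}

By mollification, \eqref{eq:adm} extends to Lipschitz $\zeta$. The velocity of a
solution of WLF is admissible. Indeed, $f_\tau p=(X_\tau)_\#\dot\mu_\tau$, and it
suffices to differentiate $\int\zeta(\tau,X_\tau)\,d\dot\mu_\tau$ and use
\eqref{eq:mu}.

\subsection{The particle method}
\label{sec:scheme}

Fix nested Borel partitions $\mathcal Q_0=\{\bar\Omega\},\mathcal Q_1,\dots$ of
$\bar\Omega$ such that
\begin{equation}
\label{eq:mesh}
\operatorname{diam}Q\le C_02^{-k},\qquad |Q|\ge2^{-kd}/C_0
\qquad(Q\in\mathcal Q_k).
\end{equation}
Repeated refinement of a curved triangulation gives such a family. Fix a
threshold $\kappa>1$ and a Borel nearest-point projection $\Pi$ onto
$\bar\Omega$.

Draw $a_1,\dots,a_N$ independently from $q_0$. Let $\Delta=\beta/N_t$ and
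$\tau_n=n\Delta$. The method constructs maps $Y^n:\bar\Omega\to\bar\Omega$,
starting from $Y^0=\mathrm{id}$. The particles are $Y_i^n=Y^n(a_i)$, and all
other points are passive tracers. One step consists of the following operations.
\begin{enumerate}
\item \emph{Weights.} Put
\[
m_i^n=\frac{e^{(\tau_n-\beta)\theta(a_i)}}{\sum_je^{(\tau_n-\beta)\theta(a_j)}},
\qquad c_i^n=\theta(a_i)-\sum_jm_j^n\theta(a_j),\qquad
m^n(Q)=\sum_{Y_i^n\in Q}m_i^n .
\]
\item \emph{Deposit.} Descend from $\bar\Omega$ through the cells that contain
particles, and stop at a cell $Q$ as soon as $m^n(Q)>\kappa\,p(Q)$. Summing over
the stopping cells, put
\[
g^n=\sum_Q\frac{\mathbf 1_Q}{p(Q)}\sum_{Y_i^n\in Q}m_i^nc_i^n .
\]
\item \emph{Poisson step.} Compute a Borel field $\hat u^n$ with
$\sup_{\bar\Omega}|\hat u^n-\V g^n|\le\delta$. We call $\delta$ the tolerance.
\item \emph{Particle step.} Put $Y^{n+1}=\Pi\bigl(Y^n+\Delta\,\hat u^n(Y^n)\bigr)$.
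\end{enumerate}
Every particle lies in exactly one stopping cell. The parent of a stopping cell
was not selected, so \eqref{eq:mesh} gives
\begin{equation}
\label{eq:cz}
m^n(Q)\le C\kappa\,p(Q),\qquad|g^n|\le C\kappa,\qquad\int g^np=0 .
\end{equation}

\begin{remark}
The weights are tempered importance weights, as in \cite{neal}. They follow the
exact relaxation law, so no density is estimated. The deposit is the
Calder\'on--Zygmund decomposition \cite{cz} of the weighted empirical measure. It
keeps the source bounded however the particles cluster. The method is unchanged
when $\rho$ is multiplied by a constant. It differs from the algorithms of
\cite{wlf}, which store $\omega$ on a grid or in a network.
\end{remark}

\subsection{Elliptic estimates}

For $x\in\bar\Omega$ and $0<r\le1$, let
$\Omega_r(x)=\{y\in\bar\Omega:|y-x|\le r\}$. Its volume is comparable to $r^d$,
and $\Omega_1(x)=\bar\Omega$. For a vector field $u$ and an integer $k\ge0$, put
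\[
\ell_u(x,r)=\frac1r\sup_{y,y'\in\Omega_r(x)}|u(y)-u(y')|,\qquad
\|u\|_{x,k}=\Bigl(2^{kd}\int_{\Omega_{2^{-k}}(x)}|u|^2\Bigr)^{1/2}.
\]

\begin{proposition}[Standard estimates]
\label{prop:ell}
Let $u=\V g$ with $|g|\le1$. Then $\|u\|_{W^{1,2d}}+\|u\|_{C^{0,1/2}}\le C$ and
\begin{equation}
\label{eq:kernel}
u(x)=\int_\Omega K(x,y)g(y)p(y)\,dy,\qquad|K(x,y)|\le C|x-y|^{1-d}.
\end{equation}
For $0<r\le R\le1$ and $s\ge2d$, with $C$ independent of $s$,
\begin{gather}
\sup_{\Omega_{r/2}(x)}|u|\le C\Bigl(\fint_{\Omega_r(x)}|u|^2\Bigr)^{1/2}
+Cr\|g\|_{L^\infty(\Omega_r(x))},\label{eq:local}\\
c\,\ell_u(x,r)-1\le\Bigl(\fint_{\Omega_r(x)}|Du|^s\Bigr)^{1/s}
\le C\bigl(s+\ell_u(x,r)\bigr),\label{eq:jn}\\
\ell_u(x,r)\le C\bigl(1+\ell_u(x,R)+\log(R/r)\bigr).\label{eq:log}
\end{gather}
\end{proposition}

\begin{proof}
The first bound and \eqref{eq:local} are the global and local $W^{2,2d}$
estimates for the Neumann problem \cite{adn}. Estimate \eqref{eq:kernel} is the
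gradient bound for the Neumann function \cite{kras}. The remaining estimates
follow from the fact that $Du$ is the restriction of a function of bounded mean
oscillation, with norm at most $C$ \cite{cds}. For small $r$, the set
$\Omega_r(x)$ is star-shaped with respect to a ball of radius $cr$, so Morrey's
inequality gives the left side of \eqref{eq:jn}. The mean of $Du$ over that ball
is at most $C\ell_u(x,r)$, so the John--Nirenberg inequality gives the right
side. For $r$ bounded below, use $|u|\le C$ and $\|Du\|_{L^s}\le Cs$ instead.
Finally, \eqref{eq:log} follows from \eqref{eq:jn} at the radii $r$ and $R$ with
$s=2d+\log(R/r)$.
\end{proof}

By \eqref{eq:log} with $R=1$, an admissible field is log-Lipschitz. It is also
tangent to the boundary, so it generates a unique flow of homeomorphisms of
$\bar\Omega$. The next lemma measures the change of velocity caused by moving
the source.

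\begin{lemma}[Displaced sources]
\label{lem:disp}
Let $Z,Z'$ be random points of $\bar\Omega$ whose laws have densities at most
$\Lambda$, and let $b$ be a random variable with $|b|\le1$. Define $g$ by
$gp=\mathbb E[b(\dirac_{Z'}-\dirac_Z)]$. If $|Z-Z'|\le2^{-k}$ almost surely, then
for every $x\in\bar\Omega$,
\[
\|\V g\|_{x,k}\le C\sum_{j=0}^k
\Bigl(2^{jd}\,\mathbb E\bigl[|Z-Z'|^2;\ |Z-x|\le2^{-j}\bigr]\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
For an event $\mathcal A$, define $g_{\mathcal A}$ by replacing $b$ with
$b\mathbf 1_{\mathcal A}$, and write $\V g_{\mathcal A}=\nabla\psi$. By
\cite{hajlasz}, there is a function $\psi^\sharp$ with
$\|\psi^\sharp\|_{L^2}\le C\|\nabla\psi\|_{L^2}$ such that
$|\psi(y)-\psi(y')|\le|y-y'|(\psi^\sharp(y)+\psi^\sharp(y'))$ for $y,y'$ outside
a null set. Since
$\int p|\nabla\psi|^2=\mathbb E[b(\psi(Z)-\psi(Z'));\mathcal A]$, the
Cauchy--Schwarz inequality gives
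\begin{equation}
\label{eq:loeper}
\|\V g_{\mathcal A}\|_{L^2}^2\le C\,\mathbb E\bigl[|Z-Z'|^2;\mathcal A\bigr].
\end{equation}
This proves the lemma for $k\le3$. For $k\ge4$, split the probability space into
the event $\{|Z-x|\le2^{3-k}\}$ and the events
$\mathcal A_j=\{2^{-j-1}<|Z-x|\le2^{-j}\}$, $0\le j\le k-4$. The first is handled
by \eqref{eq:loeper}. The function $g_{\mathcal A_j}$ vanishes on
$\Omega_{2^{-j-2}}(x)$. Hence \eqref{eq:local} bounds $|\V g_{\mathcal A_j}|$ on
$\Omega_{2^{-k}}(x)$ by $C2^{jd/2}\|\V g_{\mathcal A_j}\|_{L^2}$. Apply
\eqref{eq:loeper} again and sum over $j$.
\end{proof}

\section{Global Well-Posedness and Stability}
\label{sec:wp}

\begin{theorem}[Global well-posedness for bounded data]
\label{thm:wp}
For every bounded Borel $\omega_0$, WLF has a unique solution. Suppose that
$\omega_0$ and $\omega_0'$ have oscillation at most $\beta$, where $\beta\ge1$,
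and that $\|\omega_0-\omega_0'\|_{L^\infty}\le\delta\le1/e$. Then the
corresponding solutions satisfy
\[
\sup_{0\le\tau\le\beta}\ \sup_{\bar\Omega}|X_\tau-X_\tau'|
\le\delta\exp\bigl(C\beta\sqrt{\log(1/\delta)}\bigr).
\]
\end{theorem}

The estimate is a special case of a statement that also covers discrete
approximations. Let $v$ be admissible on $[0,T]$, with flow $X$. Let $\Xi$ be a
measurable space of labels and let $a:\Xi\to\bar\Omega$ be measurable. We
abbreviate $X_\tau(a(\xi))$ to $X_\tau(\xi)$.

\begin{definition}
\label{def:approx}
Consider jointly measurable positions $Y_\tau(\xi)\in\bar\Omega$ and sources
$g_\tau(x)$ with $\int g_\tau p=0$, and probability measures $\pi_\tau$ on $\Xi$.
Put $u_\tau=\V g_\tau$ and $D_\tau=|Y_\tau-X_\tau|$. They form an
\emph{approximate solution with error $\delta$ and constant $\Lambda\ge1$} if the
following conditions hold for all $\xi\in\Xi$, $x\in\bar\Omega$ and
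$|\tau-\sigma|\le1$.
\begin{enumerate}
\item[(A1)] $|g_\tau|\le\Lambda$, $\pi_\tau\le\Lambda\pi_\sigma$, and
$\pi_\tau\{|X_\tau-x|\le r\}\le\Lambda r^d$ for all $r\ge\delta$.
\item[(A2)] $|Y_0-a|\le\delta$ and
$\bigl|Y_\tau-Y_\sigma-\int_\sigma^\tau u_{\sigma'}(Y_{\sigma'})\,d\sigma'\bigr|
\le\delta$.
\item[(A3)] For every $k\ge0$ with $2^{-k}\ge\Lambda(\delta+\sup_\Xi D_\tau)$,
\[
\|u_\tau-v_\tau\|_{x,k}\le\Lambda\sum_{j=0}^k\left[\delta+
\Bigl(2^{jd}\int_{\{|X_\tau-x|\le2^{-j}\}}D_\tau^2\,d\pi_\tau\Bigr)^{1/2}\right].
\]
\end{enumerate}
\end{definition}

These conditions persist when $\delta$ is increased. Condition (A3) does not
assume that $u-v$ is small. It expresses the feedback of the position error on
the velocity, in the form given by Lemma~\ref{lem:disp}.

\begin{theorem}[Almost Lipschitz stability]
\label{thm:stab}
Let $v$ be admissible on $[0,T]$. Every approximate solution with error
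$\delta\le1/e$ and constant $\Lambda$ satisfies
\[
\sup_{0\le\tau\le T}\ \sup_\Xi|Y_\tau-X_\tau|
\le\delta\exp\bigl(C(1+T)\sqrt{\log(1/\delta)}\bigr),
\]
where $C$ depends only on $\Omega$, $\rho$ and $\Lambda$.
\end{theorem}

The flow of \cite{lawgd} can be written as
\begin{equation}
\label{eq:coulomb}
\partial_tq+\nabla\cdot\bigl(q\,\V(q/p-1)\bigr)=0 .
\end{equation}
For constant $\rho$, it is the repulsive Coulomb gradient flow with a uniform
background. By a weak solution we mean a weakly continuous curve of probability
densities that satisfies \eqref{eq:coulomb} against test functions that are
$C^1$ up to the boundary. Let $W_\infty$ be the $\infty$-Wasserstein distance.

\begin{corollary}[Coulomb gradient flow]
\label{cor:coulomb}
Let $q,q'$ be weak solutions of \eqref{eq:coulomb} on $[0,T]$ with
$q_t,q_t'\le Bp$. If $W_\infty(q_0,q_0')\le\delta\le1/e$, then
\[
W_\infty(q_t,q_t')\le\delta\exp\bigl(C(1+t)\sqrt{\log(1/\delta)}\bigr),
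\qquad0\le t\le T,
\]
where $C$ depends only on $\Omega$, $\rho$ and $B$.
\end{corollary}

We outline the proof of Theorem~\ref{thm:stab}. With $L=\log(1/\delta)$, there
are about $L$ dyadic scales between $\delta$ and $1$. Each contributes a bounded
amount to the strain, and a bounded multiple of the position error to $u-v$.
Either effect alone gives a growth rate of order $L$ in the usual argument, and
hence the bound \eqref{eq:yud}. We follow one trajectory, measure the mean-square
error at every scale around it, and discount each successive scale by a factor of
about $e^{-1/\sqrt L}$. This reduces the feedback to order $\sqrt L$. The balance
law of Section~\ref{sec:strain} lets us adjust the discount in time so that it
also absorbs the strain. The details are in Section~\ref{sec:proof}.

\section{Convergence}
\label{sec:conv}

\begin{theorem}[Convergence of the particle method]
\label{thm:conv}
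There is $\kappa_0=\kappa_0(\Omega,\rho,C_0)$ such that the following holds for
every $\kappa\ge\kappa_0$. Let $\omega_0$ be a bounded Borel function, let
$\beta\ge\max(1,\osc\omega_0)$, and let $0<\delta\le1/e$. Run the method of
Section~\ref{sec:scheme} with tolerance $\delta$ and
\[
N\ge e^\beta\delta^{-d},\qquad N_t=\lceil\beta/\delta\rceil .
\]
Then, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\max_{0\le n\le N_t}\ \sup_{a\in\bar\Omega}|Y^n(a)-X_{\tau_n}(a)|
\le\delta\exp\bigl(C\beta\sqrt{\log(1/\delta)}\bigr),
\end{equation}
where $C$ depends only on $\Omega$, $\rho$, $C_0$ and $\kappa$.
\end{theorem}

The points $X_\beta(a_i)$ are independent samples from $p$. Thus the final
particles lie within the distance \eqref{eq:main} of an exact independent sample.
The choice $\delta=(e^\beta/N)^{1/d}$ gives the rate $N^{-1/d+o(1)}$ for fixed
$\beta$. The choice $\sqrt{\log(1/\delta)}=\sqrt{\log(1/\varepsilon)}+C\beta$
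gives the particle count stated in the introduction.

\begin{proof}
Put $L=\log(1/\delta)$. The right side of \eqref{eq:main} is at least $1$ when
$\sqrt L\le C\beta$. We may therefore assume that $L\ge\beta^2$ and that $L$
exceeds a large constant. Let $h=\delta L^2$. Take $\Xi=\bar\Omega$ and
$a(\xi)=\xi$, and set
\[
Y_\tau=Y^n,\qquad g_\tau=g^n,\qquad\pi_\tau=\sum_im_i^n\dirac_{a_i}
\qquad(\tau_n\le\tau<\tau_{n+1}).
\]
We show that, with probability at least $1-\delta$, this is an approximate
solution with error $Ch$ and constant $C$. Theorem~\ref{thm:stab} then gives
\eqref{eq:main}, because $L^2\le e^{C\sqrt L}$.

\medskip\noindent
\emph{Step 1: sampling error along the exact flow.}
Let $\eta_y$ be the uniform probability density on $\Omega_h(y)$. By
\eqref{eq:kernel},
\[
K_h(x,y):=\int K(x,y')\eta_y(y')\,dy'\quad\text{satisfies}\quad
|K_h(x,y)|\le C(h+|x-y|)^{1-d}.
\]
Fix $n$, and write $\mu=\mu_{\tau_n}$, $\bar\theta=\bar\theta_{\tau_n}$ and
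$w=\mu/q_0$. Then $w\le e^\beta$. If $|F|\le B$ and $\int F^2d\mu\le V$,
Bernstein's inequality gives
\[
\mathbb P\Bigl(\Bigl|\frac1N\sum_iw(a_i)F(a_i)-\int F\,d\mu\Bigr|>s\Bigr)
\le2\exp\Bigl(-\frac{Ns^2}{2e^\beta(V+Bs)}\Bigr).
\]
We apply it in the following cases, with $x$ in an $h^2$-net of $\bar\Omega$:
\begin{itemize}
\item $F=1$ and $F=\theta-\bar\theta$, with $B=V=1$ and $s=h$;
\item $F=\mathbf 1\{|X_{\tau_n}-x|\le2h\}$, with $B=1$, $V=Ch^d$ and $s=h^d$;
\item each component of $F=(\theta-\bar\theta)K_h(x,X_{\tau_n})$, with
$B=Ch^{1-d}$, $V=CLh^{2-d}$ and $s=h$.
\end{itemize}
The bounds on $V$ use $(X_{\tau_n})_\#\mu=p$. Since $Ne^{-\beta}h^d\ge L^4$ and
$d\ge2$, each failure probability is at most $2e^{-cL^3}$. There are at most
$e^{CL}$ events over all $n$ and $x$. With probability at least $1-\delta$, none
of them occurs, and we assume this from now on.

The first case gives $m_i^n=(1+O(h))w(a_i)/N$ and
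$c_i^n=\theta(a_i)-\bar\theta+O(h)$. The second case, a covering argument and
$|X_\tau-X_{\tau_n}|\le C\delta$ give
\begin{equation}
\label{eq:dens}
\pi_\tau\{|X_\tau-x|\le r\}\le C_1r^d
\qquad(r\ge h,\ x\in\bar\Omega,\ 0\le\tau\le\beta),
\end{equation}
with $C_1=C_1(\Omega,\rho)$. In particular,
$\sum_im_i^n\eta_{X_{\tau_n}(a_i)}\le C$. Define two bounded signed densities of
total mass zero:
\[
\nu_1=\sum_im_i^nc_i^n\,\eta_{X_{\tau_n}(a_i)},\qquad
\nu_2=\int\eta_{X_{\tau_n}(a)}\,d\dot\mu_{\tau_n}(a).
\]
Replacing $m_i^nc_i^n$ by $w(a_i)(\theta(a_i)-\bar\theta)/N$ changes $\nu_1$ by
$O(h)$ uniformly. The third case and \eqref{eq:kernel} therefore bound
$\V((\nu_1-\nu_2)/p)$ by $Ch$ on the net. By H\"older continuity,
\begin{equation}
\label{eq:fluct}
\|\V((\nu_1-\nu_2)/p)\|_{L^\infty}\le Ch .
\end{equation}

\medskip\noindent
\emph{Step 2: conditions (A1) and (A2).}
Condition (A1) follows from \eqref{eq:cz}, \eqref{eq:dens} and
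$\osc\theta\le1$. The trajectory of the frozen field $\V g^n$ from a point
$y\in\bar\Omega$ stays in $\bar\Omega$. After time $\Delta$ it is within
$C\Delta^2\log(e/\Delta)$ of $y+\Delta\V g^n(y)$. The projection and the
tolerance thus cause a defect of at most $C\Delta\delta L$ per step. Summing the
defects gives (A2) with error $Ch$.

\medskip\noindent
\emph{Step 3: size of the stopping cells.}
Fix $\tau\in[\tau_n,\tau_{n+1})$ and write $D_i=D_\tau(a_i)$. For a stopping cell
$Q\in\mathcal Q_l$, put $r_Q=2^{-l}$. Suppose that $r_Q\ge h$. The particles of
$Q$ with $D_i\le r_Q$ have their exact positions $X_\tau(a_i)$ in a ball of
radius $(C_0+1)r_Q$. By \eqref{eq:dens}, their total weight is at most
\[
C_1(C_0+1)^dr_Q^d\le\tfrac12\kappa\,p(Q)<\tfrac12m^n(Q),
\]
provided that $\kappa\ge\kappa_0:=2+2C_1C_0(C_0+1)^d/\min p$. So at least half of
the weight in $Q$ has $D_i>r_Q$. Whether or not $r_Q\ge h$, it follows that
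\begin{equation}
\label{eq:cell}
r_Q\le h+\sup D_\tau,\qquad
m^n(Q)\,r_Q^2\le2\sum_{Y_i^n\in Q}m_i^n(h+D_i)^2 .
\end{equation}

\medskip\noindent
\emph{Step 4: condition (A3).}
Let $2^{-k}\ge\Lambda(h+\sup D_\tau)$, with $\Lambda$ a large constant. Put
$\nu_3=(X_\tau)_\#\dot\mu_{\tau_n}$ and split
\[
g^np-f_\tau p=(g^np-\nu_1)+(\nu_1-\nu_2)+(\nu_2-\nu_3)+(\nu_3-f_\tau p).
\]
The second term is controlled by \eqref{eq:fluct}. The fourth has density at most
$C\delta$ by \eqref{eq:mu}, so its velocity is at most $C\delta$. For the third,
apply Lemma~\ref{lem:disp} with $a\sim\mu_{\tau_n}$,
$b=\theta(a)-\bar\theta_{\tau_n}$, $Z=X_\tau(a)$ and $Z'\sim\eta_{X_{\tau_n}(a)}$.
Since $|Z-Z'|\le Ch$, this term contributes at most $C(k+1)h$.

For the first term, choose $i$ with probability $m_i^n$, and let $Q_i$ be its
stopping cell. Take $b=c_i^n$, draw $Z$ from $\eta_{X_{\tau_n}(a_i)}$, and draw
$Z'$ from $p$ conditioned on $Q_i$. Both laws have bounded densities, by
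\eqref{eq:dens} and \eqref{eq:cz}. Moreover,
$|Z-Z'|\le C(h+D_i+r_{Q_i})\le2^{-k}$. Let $j\le k$. If $|Z-x|\le2^{-j}$, then
every particle of $Q_i$ has its exact position within $2^{1-j}$ of $x$. Summing
\eqref{eq:cell} over the cells with this property gives
\[
\mathbb E\bigl[|Z-Z'|^2;\ |Z-x|\le2^{-j}\bigr]
\le C\int_{\{|X_\tau-x|\le2^{1-j}\}}(h+D_\tau)^2\,d\pi_\tau .
\]
Lemma~\ref{lem:disp}, estimate \eqref{eq:dens} and a shift of the index $j$ now
give (A3).
\end{proof}

The method reads the initial density only through the pairs
$(a_i,\omega_0(a_i))$. The next result shows that these data do not determine the
flow below the scale $N^{-1/d}$.

\begin{theorem}[Optimality of the exponent]
\label{thm:lower}
There is $c=c(\Omega,\rho)>0$ with the following property. Let $\hat X$ be any
estimator, possibly randomized, that is computed from $\rho$ and from
$(a_i,\omega_0(a_i))_{i\le N}$, where the $a_i$ are independent samples from
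$q_0$. Then, for some $q_0$ with $\osc\omega_0\le\beta=2$,
\[
\mathbb P\Bigl(\sup_{\bar\Omega}|\hat X-X_\beta|\ge cN^{-1/d}\Bigr)\ge\frac14 .
\]
\end{theorem}

\begin{proof}
Choose a ball $B\subset\Omega$ of radius $r=cN^{-1/d}$ with $p(B)\le1/(4N)$, and
a disjoint set $B'$ with $p(B')=p(B)$. Consider
\[
q_0=p,\qquad q_0'=p\bigl(1-\tfrac12\mathbf 1_B+\tfrac12\mathbf 1_{B'}\bigr).
\]
The first flow is the identity. If the second satisfied
$\sup|X_\beta'-\mathrm{id}|\le c'r$, then the concentric ball of radius $(1-c')r$
would have $p$-measure at most $q_0'(B)=p(B)/2$. This is false for small
$c'=c'(\Omega,\rho)$. Hence the two maps differ by more than $c'r$ at some point.
The event that no sample lies in $B\cup B'$ has probability at least $1/2$, and
the two laws of the data agree on it. On this event $\hat X$ errs by at least
$c'r/2$ for at least one of the two densities, which proves the claim.
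\end{proof}

\section{Gradient Structure of the Strain}
\label{sec:strain}

The next proposition is the only place in the stability proof where
\eqref{eq:adm} is used.

\begin{proposition}[Balance of strain across scales]
\label{prop:strain}
There are $c_0\in(0,1]$ and $C,C_*$, depending only on $\Omega$ and $\rho$, with
the following property. Let $\gamma$ be a trajectory of an admissible field $v$
on an interval $I=[\tau_0,\tau_1]$ with $|I|\le c_0$. Then there are measurable
functions $S_k:I\to[0,\infty)$, $k\ge0$, such that $S_0=0$ and, for all
$\tau\in I$,
\begin{gather}
\ell_{v_\tau}(\gamma(\tau),2^{-k})\le C(1+S_k(\tau)),\qquad
|S_{k+1}(\tau)-S_k(\tau)|\le C,\label{eq:S1}\\
\left|\int_{\tau_0}^\tau\bigl(S_{k+1}^2-S_k^2\bigr)\,d\sigma\right|\le C_* .
\label{eq:S2}
\end{gather}
In particular, $\int_IS_k\le\sqrt{C_*k}$.
\end{proposition}

\begin{proof}
\emph{Step 1: coordinates.}
Write $v=\nabla\varphi$ and fix a small $r_1=r_1(\Omega)$. If $\gamma(\tau_0)$ is
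at distance at least $4r_1$ from $\partial\Omega$, keep Cartesian coordinates.
Otherwise use boundary normal coordinates on a half ball of radius $8r_1$ around
the nearest boundary point. The last coordinate is then the distance to the
boundary, and the inverse metric $\Gamma$ has no mixed normal-tangential entries.
In either case the components of $v$ and the Poisson equation are
\begin{equation}
\label{eq:chart}
v=\Gamma\nabla\varphi,\qquad\Gamma:D^2\varphi=f+b,
\end{equation}
where $b$ is a smooth linear combination of first derivatives of $\varphi$.

In the boundary case, extend $\varphi$, $f$, $b$ and the entries of $\Gamma$
evenly. The Neumann condition keeps $\varphi$ in $W^{2,2d}$, and the absence of
mixed entries preserves \eqref{eq:chart}. Thus \eqref{eq:chart} holds on the
coordinate ball $\mathcal B$ of radius $4r_1$ around $\gamma(\tau_0)$. There
$\Gamma$ is Lipschitz and uniformly positive definite, and
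$\|\varphi\|_{W^{2,2d}}+\|b\|_{C^{0,1/2}}\le C$.

Let $\zeta$ be Lipschitz, with compact spatial support in $\mathcal B$. Apply
\eqref{eq:adm} to $\zeta$ divided by the coordinate density of $p$. In the
boundary case, first add to $\zeta$ its reflection. Since $v$ is bounded, we
obtain
\begin{equation}
\label{eq:flat}
\left|\Bigl[\int_{\mathcal B}\zeta f\Bigr]_{\tau_0}^{\tau}
-\int_{\tau_0}^{\tau}\!\!\int_{\mathcal B}
(\partial_\tau\zeta+v\cdot\nabla\zeta)f\right|
\le C\int_{\tau_0}^{\tau}\!\!\int_{\mathcal B}|\zeta| .
\end{equation}
Choose $c_0$ so that $\gamma$ moves by at most $r_1$ in these coordinates. The
matrix $\Sigma(\tau)=\Gamma(\gamma(\tau))^{1/2}$ is Lipschitz in $\tau$. Choose
$r_*=r_*(\Omega)$ so that $|\Sigma y|\le r_1$ for $|y|\le2r_*$, and put
\[
\tilde\varphi(y)=\varphi(\gamma+\Sigma y),\qquad
\tilde f(y)=f(\gamma+\Sigma y).
\]

\medskip\noindent
\emph{Step 2: expansion of the velocity.}
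Let $G$ be the fundamental solution of the Laplacian and let
$\varsigma=|\mathbb S^{d-1}|$. Then
\[
D^2G(y)=\frac1{\varsigma|y|^d}\Bigl(\mathrm{Id}-d\,\frac{y\otimes y}{|y|^2}\Bigr).
\]
For $0<r\le r_*$, define the symmetric trace-free matrix
\[
A(r)=A(\tau,r)=\int_{r<|y|<r_*}D^2G(y)\,\tilde f(y)\,dy .
\]
It satisfies $|A'(r)|\le C/r$, where the prime denotes the derivative in $r$. We
claim that
\begin{equation}
\label{eq:expand}
\nabla\tilde\varphi(y)-\nabla\tilde\varphi(0)=A(|y|)\,y+O(|y|)
\qquad(|y|\le r_*).
\end{equation}
By \eqref{eq:chart}, the Laplacian of $\tilde\varphi$ equals
$\tilde f+b(\gamma)+\vartheta$, where
\[
|\vartheta(y)|\le C|y|^{1/2}+C|y|\,|D^2\tilde\varphi(y)|,
\qquad\text{so that}\qquad\|\vartheta\|_{L^{2d}(B_r)}\le Cr .
\]
Subtract from $\tilde\varphi$ the polynomial $b(\gamma)|y|^2/(2d)$ and the
Newtonian potential of $(\tilde f+\vartheta)\mathbf 1_{B_{2r_*}}$. The remainder
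is bounded and harmonic on $B_{2r_*}$. Both it and the polynomial contribute
$O(|y|)$ to \eqref{eq:expand}. The potential contributes
\[
\int_{B_{2r_*}}\bigl(\nabla G(y-y')-\nabla G(-y')\bigr)
(\tilde f+\vartheta)(y')\,dy' .
\]
The region $|y'|\le2|y|$ gives $O(|y|)$ by H\"older's inequality. Elsewhere the
kernel equals $D^2G(y')y+O(|y|^2|y'|^{-d-1})$. There $\tilde f$ gives
$A(|y|)y+O(|y|)$, while $\vartheta$ gives $O(|y|)$ because
$\int|y'|^{-d}|\vartheta|\,dy'\le C$. This proves \eqref{eq:expand}.

Since $\Gamma$ is Lipschitz and $\nabla\varphi$ is bounded, \eqref{eq:expand}
implies
\begin{equation}
\label{eq:vel}
\Sigma^{-1}\bigl(v(\gamma+\Sigma y)-v(\gamma)\bigr)=A(|y|)\,y+O(|y|).
\end{equation}
Put $S_k=|A(2^{-k}r_*)|$, with the Frobenius norm. The second bound in
\eqref{eq:S1} follows from $|A'|\le C/r$. The same estimate gives
$|y|\,|A(|y|)|\le C2^{-k}(1+S_k)$ for $|y|\le C2^{-k}$. With \eqref{eq:vel}, this
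proves the first bound in \eqref{eq:S1} for large $k$. For bounded $k$ it follows
from $|v|\le C$.

\medskip\noindent
\emph{Step 3: the balance law.}
For $2r\le r_*$, let
\[
W(y)=\max(|y|,r)^{-d}-\max(|y|,2r)^{-d}.
\]
This function is Lipschitz and supported in $\bar B_{2r}$. Its gradient equals
$-d|y|^{-d-2}y$ for $r<|y|<2r$ and vanishes elsewhere. Uniformly in $r$,
\[
\int\bigl(|W|+|y||\nabla W|\bigr)\,dy\le C .
\]
Use $\zeta(\tau,x)=W(\Sigma^{-1}(x-\gamma))/\det\Sigma$ in \eqref{eq:flat}. The
endpoint terms, the right side, and all terms containing $\dot\Sigma$ are
$O(1)$. Since $\dot\gamma=v(\gamma)$, estimate \eqref{eq:vel} leaves
\begin{equation}
\label{eq:balance}
\left|\int_{\tau_0}^\tau\!\!\int\tilde f(y)\,\nabla W(y)\cdot A(|y|)y\,dy\,d\sigma
\right|\le C .
\end{equation}
Because $A$ is trace-free, $\nabla W\cdot Ay=\varsigma\,A:D^2G(y)$ on the
annulus. In polar coordinates, the inner integral is therefore
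\[
\varsigma\int_{r<|y|<2r}A(|y|):D^2G(y)\,\tilde f(y)\,dy
=-\varsigma\int_r^{2r}A(s):A'(s)\,ds
=\frac\varsigma2\bigl(|A(r)|^2-|A(2r)|^2\bigr).
\]
Taking $r=2^{-k-1}r_*$ proves \eqref{eq:S2}. Summation over the scales gives
$\int_IS_k^2\le C_*k$, and the last assertion follows by Cauchy--Schwarz.
\end{proof}

\begin{remark}[Comparison with the Euler equation]
For the planar Euler equation, the matrix in \eqref{eq:vel} is $\mathsf JA$, where
$\mathsf J$ is the rotation by a right angle. The same computation produces
$\int\mathsf JA:A'$, which is not the integral of a derivative. This is where the
two equations differ.
\end{remark}

\begin{theorem}[Lipschitz bound]
\label{thm:lip}
Let $\omega_0$ be Lipschitz and let $\beta\ge\max(1,\osc\omega_0)$. Then, for
$0\le\tau\le\beta$,
\[
\max\bigl(\Lip X_\tau,\Lip X_\tau^{-1}\bigr)
\le\exp\bigl(C\beta^2+C\beta\sqrt{\log(e+\Lip\omega_0)}\bigr).
\]
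\end{theorem}

\begin{proof}
By \cite[Theorem 3.1]{wlf}, on compact subintervals of $[0,\beta)$ the function
$f_\tau$ is uniformly Lipschitz and $v_\tau$ is continuous in time with values in
$C^1$. Let $I=[\tau_0,\tau_1]$ be such an interval with $|I|\le c_0$. Put
$P=e+\sup_I\Lip f_\tau$ and $P_0=e+\Lip f_{\tau_0}$. The Schauder estimate gives
$[Dv]_{C^{0,1/2}}\le CP$. Choose $k$ with $2^{-k}$ comparable to $P^{-2}$. Then
\eqref{eq:jn} and \eqref{eq:S1} give $|Dv(\gamma)|\le C(1+S_k)$ along every
trajectory, so that
\[
\int_I|Dv_\tau(\gamma(\tau))|\,d\tau\le C\sqrt{\log P}.
\]
Interior and Euclidean distances in $\Omega$ are comparable. Hence the flow over
any subinterval of $I$, and its inverse, have Lipschitz constants at most
$e^{C\sqrt{\log P}}$. It follows that $\log P\le\log P_0+C\sqrt{\log P}$, and
therefore $\sqrt{\log P}\le\sqrt{\log P_0}+C$. At most $C\beta$ intervals are
needed, so $\sqrt{\log P}\le\sqrt{\log(e+\Lip\omega_0)}+C\beta$ on each of them.
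Multiply the Lipschitz constants, and pass to $\tau=\beta$ by continuity.
\end{proof}

\section{Proof of Stability and Global Well-Posedness}
\label{sec:proof}

We first prove Theorem~\ref{thm:stab} on a short interval and then iterate. The
last subsection derives Theorem~\ref{thm:wp} and Corollary~\ref{cor:coulomb}.

\subsection{Stability on a short interval}

\begin{lemma}
\label{lem:short}
There are $c_1\in(0,c_0]$ and $M\ge1$, depending only on $\Omega$, $\rho$ and
$\Lambda$, with the following property. Suppose that (A1) and (A3) hold with
error $\delta\le1/e$ on an interval $I=[\tau_0,\tau_1]$ with $|I|\le c_1$, and
that
\[
\Bigl|Y_\tau-X_{\tau_0}-\int_{\tau_0}^\tau u_\sigma(Y_\sigma)\,d\sigma\Bigr|
\le\delta\qquad\text{on }I\times\Xi .
\]
Then $|Y_\tau-X_\tau|\le\delta\exp(2M\sqrt{\log(1/\delta)})$ on $I\times\Xi$.
\end{lemma}

\begin{proof}
We choose $M\ge d$ and $c_1$ at the end. The constants $C$ do not depend on them.
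Put
\[
\lambda=\sqrt{\log(1/\delta)},\qquad\bar\delta=\delta e^{M\lambda},\qquad
z=u-v,\qquad\pi=\pi_{\tau_0}.
\]
If $\lambda\le2M$, the conclusion follows from $\operatorname{diam}\Omega\le1$.
Otherwise $\bar\delta\le e^{-2M^2}$, and we require $2\Lambda e^{-2M^2}\le1$. Let
$J\ge0$ be the largest integer with $2^{-J}\ge2\Lambda\bar\delta$. Then $2^{-J}$
is comparable to $\bar\delta$, and $J\le2\lambda^2$.

Define
\[
E_\tau(\xi)=\delta+\int_{\tau_0}^\tau
|u_\sigma(Y_\sigma(\xi))-v_\sigma(X_\sigma(\xi))|\,d\sigma .
\]
Then $E\ge\max(\delta,|Y-X|)$, and $\sup_\Xi E_\tau$ is continuous in $\tau$. We
work on an initial subinterval of $I$ on which
\begin{equation}
\label{eq:boot}
\sup_\Xi E_\tau\le\bar\delta ,
\end{equation}
and show that $\sup_\Xi E_\tau\le e^{-\lambda}\bar\delta$ there. By continuity,
\eqref{eq:boot} then holds on all of $I$.

\medskip\noindent
\emph{Step 1: a pointwise inequality.}
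By \eqref{eq:boot}, condition (A3) applies for every $k\le J$. With (A1), it gives
$\|z\|_{x,J}\le C\lambda^2\bar\delta$. Hence
$\|z\|_{L^\infty}\le C\lambda^2\bar\delta$ by \eqref{eq:local}. Now apply
\eqref{eq:log} to $z$ with $R=\min(1,\lambda^2\bar\delta)$, and to $v$ with
$R=\bar\delta$. For $\delta\le r\le\bar\delta$ we obtain
\[
\ell_z(x,r)\le CM\lambda,\qquad
\ell_v(x,r)\le C\bigl(\ell_v(x,\bar\delta)+M\lambda\bigr).
\]
We have $\dot E\le|v(Y)-v(X)|+|z(Y)|$. The set $\Omega_E(X)$ contains both $Y$ and
$\Omega_\delta(X)$. Taking $r=E$ therefore gives
\begin{equation}
\label{eq:point}
\dot E\le C\bigl(\ell_v(X,\bar\delta)+M\lambda\bigr)E
+\fint_{\Omega_\delta(X)}|z| .
\end{equation}

\medskip\noindent
\emph{Step 2: local energies.}
Fix a trajectory $\gamma$ of $v$, with the functions $S_k$ of
Proposition~\ref{prop:strain}. Let $\chi$ be smooth with
$\mathbf 1_{[0,1]}\le\chi\le\mathbf 1_{[0,2]}$ on $[0,\infty)$. For
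$0\le k\le J$, define a time-dependent measure on $\Xi$ and an energy by
\[
\nu_k=2^{kd}\chi\bigl(2^k|X-\gamma|\bigr)\,\pi,\qquad
H_k=\delta^2+\int E^2\,d\nu_k .
\]
Put $H_{-1}=H_0$. By (A1), $\nu_k$ has mass at most $C$. We claim that, for almost
every $\tau$,
\begin{equation}
\label{eq:energy}
\dot H_k\le C(M\lambda+S_k)(H_k+H_{k-1})+C\sqrt{H_k}\sum_{j=0}^k\sqrt{H_j}.
\end{equation}
The time derivative of the cutoff vanishes for $k=0$. For $k\ge1$, it is supported
where $|X-\gamma|\le2^{1-k}$, and it is at most
$C2^k|v(X)-v(\gamma)|\le C(1+S_k)$ by \eqref{eq:S1}. It contributes at most
$C(1+S_k)H_{k-1}$.

It remains to estimate $\int E\dot E\,d\nu_k$. Let $k'=\max(k-2,0)$. For $F\ge0$
and $\delta\le r\le\bar\delta$, Fubini's theorem and (A1) give
\begin{equation}
\label{eq:fubini}
\int\Bigl(\fint_{\Omega_r(X)}F\Bigr)d\nu_k
\le C\fint_{\Omega_{2^{-k'}}(\gamma)}F .
\end{equation}
Take $F=|z|^2$ and $r=\delta$. By Cauchy--Schwarz and (A3), the last term of
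\eqref{eq:point} contributes at most
\[
C\sqrt{H_k}\,\|z\|_{\gamma,k'}\le C\sqrt{H_k}\sum_{j=0}^k\sqrt{H_j}.
\]
Next take $F=|Dv|^s$ and $r=\bar\delta$, where $s=M\lambda\ge2d$. Both sides of
\eqref{eq:jn}, together with \eqref{eq:fubini} and \eqref{eq:S1}, give
$\|\ell_v(X,\bar\delta)\|_{L^s(\nu_k)}\le C(s+S_k)$. By H\"older's inequality and
\eqref{eq:boot},
\[
\int\ell_v(X,\bar\delta)E^2\,d\nu_k
\le C(s+S_k)\,\bar\delta^{2/s}H_k^{1-1/s}\le C(M\lambda+S_k)H_k .
\]
The last step uses $H_k\ge\delta^2$ and $(\bar\delta/\delta)^{2/s}=e^2$. This
proves \eqref{eq:energy}.

\medskip\noindent
\emph{Step 3: a maximum principle over scales.}
Define
\[
\Phi_k(\tau)=\frac1\lambda\Bigl(\int_{\tau_0}^\tau S_k^2\,d\sigma+(C_*+2)k\Bigr),
\qquad U(\tau)=\max_{0\le k\le J}e^{-\Phi_k(\tau)}H_k(\tau).
\]
We have $\Phi_0=0$. The balance law \eqref{eq:S2} gives, at all times,
\begin{equation}
\label{eq:Phi}
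\frac2\lambda\le\Phi_{k+1}-\Phi_k\le\frac{2C_*+2}\lambda,
\qquad\text{and hence}\qquad0\le\Phi_k\le C\lambda\quad(k\le J).
\end{equation}
The function $U$ is a maximum of finitely many Lipschitz functions. At almost
every time, its derivative is that of a maximizing term. If $k$ is maximizing,
then \eqref{eq:Phi} gives $H_j\le e^{-2(k-j)/\lambda}H_k$ for $0\le j\le k$.
Consequently,
\[
H_{k-1}\le H_k,\qquad\sum_{j=0}^k\sqrt{H_j}\le C\lambda\sqrt{H_k}.
\]
Insert these bounds into \eqref{eq:energy}. Since
$CS_k-S_k^2/\lambda\le C^2\lambda/4$, we find
\[
\dot U\le\Bigl(CM\lambda+CS_k-\frac{S_k^2}\lambda\Bigr)U\le CM\lambda\,U .
\]
Also $U(\tau_0)\le C\delta^2$. Gronwall's inequality and \eqref{eq:Phi} give
$H_k\le\delta^2e^{C(1+M|I|)\lambda}$ for all $k\le J$. At each time, every point
of $\bar\Omega$ lies on some trajectory $\gamma$. So (A3) yields
\begin{equation}
\label{eq:avg}
\|z_\tau\|_{x,J}\le\delta\,e^{C(1+M|I|)\lambda}\qquad(x\in\bar\Omega).
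\end{equation}

\medskip\noindent
\emph{Step 4: return to the uniform norm.}
For $r\le2^{-J}$, estimate \eqref{eq:local} gives
$|z(x)|\le C(\bar\delta/r)^{d/2}\|z\|_{x,J}+Cr$. Choose
\[
r=\bar\delta\,e^{-2M\lambda/(d+2)},\qquad\text{so that}\qquad
(\bar\delta/r)^{d/2}\delta=r\quad\text{and}\quad r\ge\delta .
\]
By \eqref{eq:avg}, $\|z\|_{L^\infty}\le r\,e^{C(1+M|I|)\lambda}$.

Now fix a label $\xi$, and apply Proposition~\ref{prop:strain} to its own
trajectory $X(\xi)$. By \eqref{eq:log} with $R=2^{-J}$ and by \eqref{eq:S1},
\[
\dot E\le C(S_J+M\lambda)E+\|z\|_{L^\infty},\qquad
\int_IS_J\le\sqrt{C_*J}\le C\lambda .
\]
Gronwall's inequality gives, with a constant $C_2=C_2(\Omega,\rho,\Lambda)$,
\[
E\le\bar\delta\exp\Bigl[\Bigl(C_2+C_2M|I|-\frac{2M}{d+2}\Bigr)\lambda\Bigr].
\]
Choose $c_1=\min\{c_0,1/(C_2(d+2))\}$ and $M\ge(d+2)(C_2+1)$, subject to the
earlier requirement on $M$. Then $E\le e^{-\lambda}\bar\delta$, as needed.
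\end{proof}

\subsection{Global continuation}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $\lambda=\sqrt{\log(1/\delta)}$. Divide $[0,T]$ into at most $1+T/c_1$
consecutive intervals $I_0,I_1,\dots$ of length at most $c_1$. Put
\[
\delta_0=\delta,\qquad\delta_{j+1}=2\delta_je^{2M\lambda}.
\]
We claim that $\sup_\Xi|Y-X|\le\delta_{j+1}$ on $I_j$. By (A2) for $j=0$, and by
induction for $j\ge1$, the error at the left endpoint of $I_j$ is at most
$\delta_j$. If $2\delta_j>1/e$, then $\delta_{j+1}\ge1$ and the claim is trivial.
Otherwise (A2) shows that Lemma~\ref{lem:short} applies with error $2\delta_j$.
Since $2\delta_j\ge\delta$, it gives the claim. The theorem follows because
$\lambda\ge1$.
\end{proof}

\subsection{Existence, uniqueness and the Coulomb flow}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
Approximate $\omega_0$ almost everywhere by Lipschitz functions $\omega_0^j$ with
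values in $[\inf\omega_0,\sup\omega_0]$. By \cite[Theorem 3.1]{wlf}, each gives a
global solution of \eqref{eq:wlf} whose potential is continuous in time with
values in $C^2(\bar\Omega)$. These define solutions $X^j$ of \eqref{eq:system},
which extend to $\tau=\beta$ because the rescaled velocities are uniformly bounded
and uniformly log-Lipschitz. For the same reason, the maps $X^j_\tau$ and their
inverses are equicontinuous in space and time. Along a subsequence, they converge
uniformly to a family of homeomorphisms $X_\tau$ and its inverse.

For every $\tau$, we have $\mu^j_\tau\to\mu_\tau$ and
$\dot\mu^j_\tau\to\dot\mu_\tau$ in $L^1$. Hence $(X_\tau)_\#\mu_\tau=p$, and
$f^j_\tau p=(X^j_\tau)_\#\dot\mu^j_\tau$ converges weakly to
$(X_\tau)_\#\dot\mu_\tau=f_\tau p$. By Proposition~\ref{prop:ell},
$\V f^j_\tau\to\V f_\tau$ uniformly on $\bar\Omega$. Dominated convergence in the
integral equation shows that $X$ solves \eqref{eq:system}.

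For the stability estimate, take $\Xi=\bar\Omega$, $a(\xi)=\xi$,
$\pi_\tau=\mu_\tau$, $Y=X'$ and $g=f'$. Conditions (A1) and (A2) are immediate.
Since $|\theta-\theta'|\le\delta/\beta$ almost everywhere, we have
$|\log(\mu_\tau'/\mu_\tau)|\le2\delta$ and
$|\dot\mu_\tau'-\dot\mu_\tau|\le C\delta\mu_\tau'$. Write
\[
(f_\tau'-f_\tau)p=(X_\tau')_\#(\dot\mu_\tau'-\dot\mu_\tau)
+\bigl[(X_\tau')_\#\dot\mu_\tau-(X_\tau)_\#\dot\mu_\tau\bigr].
\]
The first term has mass zero and density at most $C\delta$, so its velocity is at
most $C\delta$. Lemma~\ref{lem:disp} applies to the second, with $a\sim\mu_\tau$,
$Z=X_\tau(a)$, $Z'=X_\tau'(a)$ and $b=\theta(a)-\bar\theta_\tau$. This gives (A3),
and Theorem~\ref{thm:stab} gives the estimate. If the data agree, letting
$\delta\to0$ proves uniqueness.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coulomb}]
Necessarily $B\ge1$. Put $\tau=Bt$, $f=(q/p-1)/B$ and $v=\V f$. Then $|f|\le1$ and
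$\partial_\tau q+\nabla\cdot(qv)=0$. Since $\nabla\cdot(pv)=fp$, we have, in the
weak sense up to the boundary,
\[
\partial_\tau(fp)+\nabla\cdot(fpv)=-fp/B .
\]
So $v$ is admissible. Its trajectories are unique, and the superposition principle
\cite[Theorem 8.2.1]{ags} shows that its flow $X$ transports $q_0$ to $q$. The
same holds for $q'$, with source $f'$ and flow $X'$.

Let $\Xi=\{(a,a')\in\bar\Omega^2:|a-a'|\le\delta\}$, and let $\pi$ be a coupling of
$q_0$ and $q_0'$ supported in $\Xi$. Take $\pi_\tau=\pi$,
$Y_\tau(a,a')=X_\tau'(a')$ and $g=f'$. Conditions (A1) and (A2) are immediate.
Condition (A3) is Lemma~\ref{lem:disp} with $Z=X_\tau(a)$, $Z'=X_\tau'(a')$ and
$b=1/B$. Theorem~\ref{thm:stab} bounds $|Z-Z'|$, and the law of $(Z,Z')$ is a
coupling of $q_t$ and $q_t'$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

For smooth positive targets on bounded smooth domains, weighted Laplacian flow is
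almost Lipschitz stable even when the initial log-density ratio is only bounded.
The reason is that the time integral of the squared strain changes by a bounded
amount from one scale to the next. This gives a particle method that converges
with the optimal exponent $1/d$, uniformly over the whole evolution. At fixed
accuracy, it needs a number of particles that is quasi-polynomial in the density
contrast $e^\beta$.

Several limitations remain. Our constants contain those of the weighted Neumann
problem, so they depend on the dimension and on the barriers of the target. The
Poisson solver enters only through its tolerance, and we have not analyzed its
cost. We do not know whether the term $\beta^2$ in the particle count can be
replaced by $\beta$, or whether the factor $\exp(C\beta\sqrt{\log(1/\delta)})$ is
needed for this method. It would also be useful to extend the stability estimate
to unbounded log-density ratios and to the diffusive model of \cite{cai}.

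\end{document}
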